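# Gaussian padding and the conditioning of normalizing flows: the limit is √2

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow that models nearly low-dimensional data is expected to have a nearly singular Jacobian. Koehler, Mehta and Risteski observed experimentally that padding the data with independent Gaussian coordinates improves the conditioning. We determine how far this improvement can go for Gaussian data with $k$ directions of width $\sigma$ and unit width in all others. The best linear flow has condition number $1/\sigma$.

We construct a nonlinear flow whose global condition number is at most $\sqrt2+\eta$, for any $\eta>0$ and however small $\sigma$ is. It fits the padded data to any prescribed accuracy in KL divergence, total variation and Wasserstein distance. The constant $\sqrt2$ cannot be lowered by any amount of padding or any choice of architecture. The construction uses $O_\eta(k\log(1/\sigma))$ coordinates, which is the optimal order unless $k$ is very small. We also show that in a fixed total dimension $n$ the optimal condition number is $\Theta(\sigma^{-k/n})$. The upper bounds extend to data near curved manifolds, and the $\sqrt2$ construction can be implemented by affine couplings on any prescribed ball.

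## 1 Introduction

A normalizing flow generates data by applying an invertible map to a standard Gaussian vector. Both the map and its inverse are evaluated in practice, so both should have moderate Lipschitz constants. This requirement appears to conflict with the structure of real data. If the data lie within distance $\sigma$ of a lower-dimensional set, the obvious generator contracts the normal directions by a factor $\sigma$, and its inverse amplifies errors by $1/\sigma$.

Koehler, Mehta and Risteski (2020) put this conflict at the center of their study of flows. They proved that three affine couplings are universal in Wasserstein distance, with a condition number that grows at least as fast as the inverse of the error. They also compared three ways of presenting the data to the model. In their experiments, appending zeros gave the worst conditioning and appending independent Gaussian coordinates gave the best. Their theorems do not explain the benefit of Gaussian padding. At first sight there is nothing to gain from it, since the padded data are exactly as thin as before.

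In this paper we show that Gaussian padding can remove the dependence on $\sigma$ altogether. We find the exact condition number that remains, and the amount of padding needed to approach it.

## 2 Related Work

The closest positive result is due to Lee, Pabbaraju, Sevekari and Risteski (2021). They approximate Gaussian-padded log-concave distributions in $W_1$ by affine coupling networks. On a compact set, the condition number of their networks is polynomial in that of the target's potential. For the targets studied here this gives $\sigma^{-O(1)}$. Draxler et al. (2024) work with bi-Lipschitz layers but do not bound the conditioning of their composition. Iske and Schönlieb (2026) prove expressivity results for bi-Lipschitz flows with non-uniform constants. We know of no earlier flow that improves on the linear bound $1/\sigma$ for our targets.

On the negative side, Cornish et al. (2020) show that in a fixed dimension the bi-Lipschitz constant must diverge when the limiting target has a support of the wrong topology. Verine et al. (2022) give quantitative obstructions by comparing volumes. The volume bound in Theorem 2 is an instance of their argument, and Theorem 3 shows that it has the right order. The $\sqrt2$ lower bound is an approximate form of the contraction principle of Milman (2018), which compares the spectra of two measures related by a Lipschitz map. Our main contribution is the construction of flows that match these obstructions.

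The construction borrows several ideas. Lowering the entropy of one system by successive swaps with a bath is a known way to approach Landauer's bound (Reeb and Wolf, 2014). Our measure-preserving vector field resembles a deterministic thermostat (Hoover, 1985). Small oscillations with a large gradient go back to Nash (1954), and spreading a rotation over many scales is the logarithmic spiral of John (1961). The passage to affine couplings is a real version of the argument of Andersén and Lempert (1992).

## 3 Overview of Results

Write $\gamma_n=N(0,I_n)$, and let $\|\cdot\|$ be the operator norm. A *flow* is a bi-Lipschitz bijection $f$ of $\mathbb R^n$. Its *condition number* is
$$\kappa(f)=\operatorname{Lip}(f)\operatorname{Lip}(f^{-1}).$$
For smooth $f$, this is the supremum of the largest singular value of $Df$ divided by the infimum of the smallest, both taken over all of $\mathbb R^n$.

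Our basic target is
$$P_{\sigma,k,n}=N(0,\sigma^2I_k)\otimes\gamma_{n-k},\qquad 0<\sigma<1,\quad 1\le k<n .$$
Padding $P_{\sigma,k,d}$ with $m$ standard Gaussian coordinates gives $P_{\sigma,k,d+m}$.

### 3.1 Conditioning with Enough Padding

**Question 1:** If the data may be padded with Gaussian noise, must the condition number still diverge as $\sigma\to0$?

It need not.

**Theorem 1 (Bounded conditioning).** *For every $\eta\in(0,1/10]$ there is a constant $C_\eta$ with the following property. Let $0<\delta\le1/2$, let $K=\lceil2\log_2(1/\sigma)\rceil$, and suppose*
$$n\ge C_\eta K\big(k+\log(K/\delta)\big).$$
*Then there is a smooth diffeomorphism $f$ of $\mathbb R^n$ such that every singular value of $Df(z)$ lies in $[2^{-1/2}-\eta,\,1+\eta]$ for every $z\in\mathbb R^n$, and, with $P=P_{\sigma,k,n}$,*
$$\mathrm{TV}(P,f_\#\gamma_n)\le\delta,\qquad \mathrm{KL}(P\,\|\,f_\#\gamma_n)\le\delta,\qquad W_2(P,f_\#\gamma_n)\le\delta .$$

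Both the constant and the dimension are matched by lower bounds.

**Theorem 2 (Lower bounds).** *Let $f$ be a flow on $\mathbb R^n$ and let $\delta\le1/24$.*

1. *If $\Sigma\succ0$ and $\mathrm{TV}(f_\#\gamma_n,N(0,\Sigma))\le\delta$, then*
$$\kappa(f)\ge(1-\sqrt{6\delta})\,\min\{\sqrt{\operatorname{cond}\Sigma},\sqrt2\}.$$
2. *If $\mathrm{TV}(f_\#\gamma_n,P_{\sigma,k,n})\le\delta$, then $\kappa(f)\ge\sigma^{-k/n}/10$.*

By part 2, a flow with $\kappa(f)\le L$ needs $n\ge k\log(1/\sigma)/\log(10L)$. The dimension in Theorem 1 therefore has the optimal order whenever $\sigma\le 1/2$ and $k\ge\log(K/\delta)$.

Together, the two theorems determine the best conditioning for every Gaussian.

**Corollary 1.** *For every positive definite $d\times d$ matrix $\Sigma$ with $\|\Sigma\|=1$,*
$$\lim_{\delta\to0}\ \inf\Big\{\kappa(f):\ m\ge0,\ \mathrm{TV}\big(f_\#\gamma_{d+m},\,N(0,\Sigma)\otimes\gamma_m\big)\le\delta\Big\}=\min\{\sqrt{\operatorname{cond}\Sigma},\sqrt2\}.$$

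So linear flows are optimal exactly when $\operatorname{cond}\Sigma\le2$. Part 1 of Theorem 2 also shows that padding with a different covariance cannot do better.

### 3.2 The Effect of a Fixed Amount of Padding

**Question 2:** How much does a fixed number of extra coordinates help?

Each extra coordinate changes the exponent of $\sigma$.

**Theorem 3 (Sharp exponent).** *For $1\le k<n$ and $0<\delta<1$ there is $C=C(n,\delta)$ such that, for every $\sigma\in(0,1)$, some smooth flow satisfies $\mathrm{TV}(f_\#\gamma_n,P_{\sigma,k,n})\le\delta$ and $\kappa(f)\le C\sigma^{-k/n}$.*

**Remark.** Fix $\delta\le1/24$, and take data in $\mathbb R^d$ with $k<d$ thin directions. Model zero padding by $m$ further coordinates of width $\sigma$. Theorems 2 and 3 give the optimal condition number as $\sigma\to0$:

| Zero padding | No padding | Gaussian padding |
|---|---|---|
| $\Theta(\sigma^{-(k+m)/(d+m)})$ | $\Theta(\sigma^{-k/d})$ | $\Theta(\sigma^{-k/(d+m)})$ |

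The three rates are strictly ordered, in the order that Koehler et al. observed.

### 3.3 Nonlinear Data and Affine Couplings

The Gaussian target is a local model for data near a manifold, and Theorem 1 transfers by composition.

**Corollary 2.** *Let $K$ and $\delta$ be as in Theorem 1.*

1. *Let $Q=H_\#P_{\sigma,k,d}$, where $H$ and $H^{-1}$ are $L$-Lipschitz. For some $m=O(K(k+\log(K/\delta)))$, a flow with $\kappa\le2L^2$ approximates $Q\otimes\gamma_m$ within $\delta$ in TV and KL.*
2. *Let $G:\mathbb R^\ell\to\mathbb R^d$ be any $L$-Lipschitz generator with $L\ge1$. Let $Q$ be the law of $G(Z)+\sigma Z'$ for independent standard Gaussians $Z,Z'$. There is a flow with $\kappa\le8L$, in dimension $\ell+O(K(d+\log(K/\delta)))$, whose first $d$ output coordinates approximate $Q$ within $\delta$ in TV, KL and $W_2$.*

In part 2 the generator need not be injective, but the auxiliary outputs may depend on the data.

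An *affine coupling* is a map $(x,y)\mapsto(x,\,s(x)\odot y+t(x))$ with $s>0$, or the same map with the two halves exchanged.

**Corollary 3.** *In Theorem 1, let $n\ge8$ be even, and fix any ball in $\mathbb R^n$. There is a composition $g$ of affine couplings, with one fixed equal partition and with $\log s$ and $t$ given by tanh networks, such that $\mathrm{TV}(g_\#\gamma_n,P)\le2\delta$. Throughout the ball, the singular values of $Dg$ lie in $[2^{-1/2}-2\eta,1+2\eta]$.*

The corollaries are proved in Appendix A.

**Practical takeaways.** Thin data force a flow to lose volume, but the loss can be shared among many directions, and Gaussian padding supplies those directions. These results are about representation only. The constant $C_\eta$ is very large, we give no bound on depth, and we do not claim that training finds these flows.

## 4 Proof of Theorem 1: Bounded Conditioning with Gaussian Padding

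We first describe the idea for $k=1$. Suppose the latent space had spare coordinates with standard deviations $2^{-1/2},2^{-1},2^{-3/2},\dots$. We could multiply $x$ by $2^{-1/2}$, exchange it with the spare coordinate of the same variance, and repeat. The variance of $x$ would decay geometrically, the exchanges would preserve the distribution, and no direction would be contracted twice.

The real padding coordinates all have variance one. However, a normalized sum of many small oscillating functions of them has small variance and a slowly turning gradient of length about one. Near a typical point it can serve as a spare coordinate. Section 4.1 builds an exactly measure-preserving exchange with such a function, and Section 4.2 chains the exchanges. The resulting map is controlled only near typical points, so Section 4.3 switches it off gradually away from them.

Throughout, $c$ denotes an absolute constant that may change from line to line.

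### 4.1 Exchanging with a Block of Padding

For a $p\times k$ matrix $U$ with orthonormal columns, put
$$\Omega_U=\begin{bmatrix}0&U^\top\\-U&0\end{bmatrix},\qquad R_U^\theta=e^{\theta\Omega_U}.$$
The rotation $R_U^{\pi/2}$ exchanges $\mathbb R^k$ with the range of $U$. It sends $(x,v)$ to $(U^\top v,\ v-UU^\top v-Ux)$.

**Lemma 1 (Exchange).** *For each $\beta\in(0,1)$ there is $C_0(\beta)$, and for each $\Lambda\ge1$ there is $C_1(\beta,\Lambda)\geq 1$, such that the following holds. Suppose $r^{-2}$ is a positive integer, $N\ge k$ and $p\ge C_1N$. Then there are:*

- *a one-parameter group of smooth diffeomorphisms $W^\theta$ of $\mathbb R^k\times\mathbb R^p$ that preserves $N(0,r^2I_k)\otimes\gamma_p$;*
- *a closed set $\mathcal G\subset\mathbb R^p$ with $\gamma_p(\mathcal G)\ge1-e^{-N}$;*
- *for each $\bar y\in\mathcal G$, a $p\times k$ matrix $U$ with orthonormal columns.*

*Whenever $\bar y\in\mathcal G$, $0\le\theta\le\pi/2$ and $|z-(0,\bar y)|\le\Lambda r\sqrt N$, they satisfy*
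$$\|DW^\theta(z)-R_U^\theta\|\le\beta,\qquad |W^\theta(z)-(0,\bar y)|\le2|z-(0,\bar y)|+C_0r\sqrt N. \tag{1}$$

It will matter that $C_0$ does not depend on $\Lambda$. The proof uses two auxiliary lemmas. Fix a smooth function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$.

The first lemma supplies approximate eigenfunctions of the Ornstein–Uhlenbeck operator. It is the only place where $r^{-2}$ must be an integer, and this restriction is the source of the constant $\sqrt2$.

**Lemma 2.** *For each $\beta\in(0,1)$ there is $b\ge1$ with the following property. Whenever $r^{-2}$ is a positive integer, there is a smooth compactly supported $u:\mathbb R\to\mathbb R$ such that, with $\psi(y)=r^2(yu(y)-u'(y))$,*
$$\|u\|_{L^2(\gamma_1)}=1,\qquad\|\psi'-u\|_{L^2(\gamma_1)}\le\beta,$$
*and $|u|$, $r|u'|$, $|\psi|/r$, $|\psi'|$ and $r|\psi''|$ are all bounded by $b$.*

*Proof.* For small $r$, take $u(y)=c_r\chi(y)\cos(y/r)$, where $c_r$ normalizes $u$. By the Riemann–Lebesgue lemma, $c_r$ stays bounded as $r\to0$. Uniformly in $y$, we have $u^{(j)}=O(r^{-j})$ for $j\le3$ and $-r^2u''=u+O(r)$. Hence
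$$\psi'=r^2(u+yu'-u'')=u+O(r),$$
and all the claims hold for $r$ below a threshold that depends on $\beta$.

Finitely many values $r=\ell^{-1/2}$ remain. The monic Hermite polynomials satisfy $yH_{\ell-1}-H_{\ell-1}'=H_\ell$ and $H_\ell'=\ell H_{\ell-1}$. So the choice $u=H_{\ell-1}$ gives $\psi'=u$ exactly. Take $u$ to be the normalization of $\chi(y/T)H_{\ell-1}(y)$. By dominated convergence, $\|\psi'-u\|_{L^2(\gamma_1)}\to0$ as $T\to\infty$. Fix a large $T$, and enlarge $b$ to cover these finitely many functions. ∎

Scalar functions are applied to vectors entrywise.

**Lemma 3.** *Let $\beta,b,r,u,\psi$ be as in Lemma 2, and let $\alpha\in(0,1)$ and $L\ge1$. Suppose $N\ge k$ and $p/N$ is large enough in terms of $\beta,b,\alpha,L$. Then there are a matrix $A\in\{\pm p^{-1/2}\}^{p\times k}$ and a closed set $\mathcal G$ with $\gamma_p(\mathcal G)\ge1-e^{-N}$ such that:*

1. *$\|A\|\le2$, and every submatrix consisting of at most $LN$ rows of $A$ has norm at most $\alpha$;*
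2. *every $y\in\mathcal G$ satisfies*
$$\|A^\top\operatorname{diag}(u(y)^2)A-I\|\le\beta,\quad\|\operatorname{diag}(\psi'(y)-u(y))A\|\le2\beta,\quad|A^\top\psi(y)|\le cb\,r\sqrt N.$$

*Proof.* Draw the signs of $A$ independently and uniformly, and draw $y\sim\gamma_p$ independently of $A$. Let $a_i$ be the rows of $A$.

For a bounded function $h$ and a unit vector $v$, the sum $\sum_ih(y_i)\langle a_i,v\rangle^2$ is an average of $p$ independent variables. Each has mean $\mathbb Eh$ and subexponential norm at most $c\|h\|_\infty$. Bernstein's inequality and a union bound over a $1/4$-net of size $9^k$ give
$$\|A^\top\operatorname{diag}(h(y))A-(\mathbb Eh)I\|\le c\|h\|_\infty\sqrt{N/p},$$
except with probability $e^{-N}/100$. Apply this to $h=1$, $h=u^2$ and $h=(\psi'-u)^2$.

Given $y$, the variable $\langle v,A^\top\psi(y)\rangle$ is subgaussian with variance proxy at most $b^2r^2$. The same net gives the last inequality of part 2, again except with probability $e^{-N}/100$.

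Let $\mathcal G$ be the set of $y$ satisfying part 2 for the given $A$. By Markov's inequality, $\gamma_p(\mathcal G)\ge1-e^{-N}$ with probability at least $0.9$ over $A$.

Finally, let $s=\lceil LN\rceil$. A fixed set of $s$ rows has norm at most $c(\sqrt s+\sqrt k+t)/\sqrt p$, except with probability $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). There are at most $(ep/s)^s$ such sets. So with probability at least $0.9$, all of them have norm at most $c\sqrt{(s/p)\log(ep/s)}$. This is at most $\alpha$ when $p/N$ is large. All the required events hold together with positive probability. ∎

*Proof of Lemma 1.* Let $\beta_0$ be a sufficiently small absolute multiple of $\beta$, and take $u,\psi,b$ from Lemma 2 with parameter $\beta_0$. Let $C_0$ be twice the constant $cb$ in part 2 of Lemma 3. Set
$$\alpha=\beta_0/b,\qquad\Lambda_1=3\Lambda+C_0,\qquad L=4\Lambda_1^2/\alpha^2 .$$
Choose $C_1$ so that Lemma 3 applies and $k/p\le\alpha^2$, and take $A$ and $\mathcal G$ from that lemma.

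*The vector field.* Define
$$w(s)=\chi\big(s/(\alpha r)\big),\qquad g(s)=s\,w(s)-r^2(k/p)\,w'(s).$$
Then $|w'|\le c/(\alpha r)$, $|g|\le c\alpha r$ and $|g'|\le c$. For $|s|\le\alpha r$ we have $w=1$, $w'=0$ and $g(s)=s$.

With $s_i=\langle a_i,x\rangle$, define $V=(V_x,V_y)$ by
$$V_x=\sum_{i=1}^p a_i\,w(s_i)\,\psi(y_i),\qquad (V_y)_i=-g(s_i)\,u(y_i).$$
This field is smooth and globally Lipschitz. Let $W^\theta$ be its time-$\theta$ map.

Let $\varpi$ be the density of $N(0,r^2I_k)\otimes\gamma_p$. Since $|a_i|^2=k/p$,
$$\frac{\operatorname{div}(\varpi V)}{\varpi}=\sum_i\Big[\psi(y_i)\Big(\frac kp\,w'(s_i)-\frac{s_iw(s_i)}{r^2}\Big)+g(s_i)\big(y_iu(y_i)-u'(y_i)\big)\Big].$$
The two terms in each bracket are $-\psi g/r^2$ and $g\psi/r^2$. They cancel, so $W^\theta$ preserves the measure exactly.

*Its Jacobian.* Fix $\bar y\in\mathcal G$, write $\bar z=(0,\bar y)$, and let $z=(x,y)$ satisfy $|z-\bar z|\le\Lambda_1r\sqrt N$. Call an index $i$ *exceptional* if $|s_i|>\alpha r$ or $|y_i-\bar y_i|>\alpha r$. We have $\sum_i s_i^2+|y-\bar y|^2\le4|z-\bar z|^2$, so at most $LN$ indices are exceptional. The corresponding rows of $A$ form a matrix of norm at most $\alpha$.

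The diagonal blocks of $DV$ are
$$\partial_xV_x=A^\top\operatorname{diag}\big(w'(s_i)\psi(y_i)\big)A,\qquad\partial_yV_y=-\operatorname{diag}\big(g(s_i)u'(y_i)\big).$$
Only exceptional indices contribute to the first, so its norm is at most $(cb/\alpha)\alpha^2=c\beta_0$. The second has norm at most $c\alpha b=c\beta_0$.

The off-diagonal blocks are
$$(\partial_yV_x)^\top=\operatorname{diag}\big(w(s_i)\psi'(y_i)\big)A,\qquad-\partial_xV_y=\operatorname{diag}\big(g'(s_i)u(y_i)\big)A.$$
Replace the diagonal entries by $\psi'(\bar y_i)$ and $u(\bar y_i)$ respectively. An ordinary entry changes by at most $b\alpha=\beta_0$, and an exceptional entry by at most $cb$. So each matrix changes by at most $2\beta_0+cb\alpha\le c\beta_0$.

By part 2 of Lemma 3, both matrices are therefore within $c\beta_0$ of $\operatorname{diag}(u(\bar y))A$. That matrix is within $\beta_0$ of its polar factor $U$, which has orthonormal columns. Our choice of $\beta_0$ now gives
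$$\|DV(z)-\Omega_U\|\le\beta/10\qquad\text{whenever }|z-\bar z|\le\Lambda_1r\sqrt N. \tag{2}$$

*Integration.* We have $|V(\bar z)|=|A^\top\psi(\bar y)|\le C_0r\sqrt N/2$. Since $\Omega_U$ is skew-symmetric, (2) shows that $|W^\theta(z)-\bar z|$ grows at rate at most $|V(\bar z)|+(\beta/10)|W^\theta(z)-\bar z|$ while the trajectory stays in the ball of (2). Grönwall's inequality gives the second bound in (1). That bound is smaller than $\Lambda_1r\sqrt N$, so the trajectory does not leave the ball. The variational equation and (2) then give $\|DW^\theta(z)-R_U^\theta\|\le e^{\theta\beta/10}-1\le\beta$. ∎

### 4.2 Chaining the Exchanges

We choose constants in the following order, all depending only on $\eta$. Take an integer $B\ge(74/\eta)^2$, and set
$$\varepsilon=B^{-1/2},\qquad\beta=\frac{\varepsilon}{2B+16},\qquad C_2=2^{3B}\big(3+C_0(\beta)\big),\qquad\Gamma=\frac{(4B+2)C_2}{\varepsilon},\qquad\Lambda=C_2+4\Gamma.$$
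The number $N\ge k$ will be fixed at the end. For now, assume $3Ke^{-N}\le1/4$. Put $p=\lceil C_1(\beta,\Lambda)N\rceil$, and work in dimension $n=k+Kp$ with
$$\mathbb R^n=X\oplus Y_1\oplus\dots\oplus Y_K,\qquad X=\mathbb R^k,\quad Y_j=\mathbb R^p.$$

Let $r_j=2^{-j/2}$ for $0\le j<K$, let $r_K=\sigma$, and put $\lambda_j=r_j/r_{j-1}\in[2^{-1/2},1)$. Let $W_j^\theta$ and $\mathcal G_j$ be given by Lemma 1 at scale $r_{j-1}$, acting on $X\oplus Y_j$. Let $S_j^e$ multiply the $X$ component by $\lambda_j^e$.

The *full stage* $j$ is the map $S_j^1\circ W_j^{\pi/2}$. Starting from $\gamma_n$, the law after the first $j$ full stages is exactly $N(0,r_j^2I_k)\otimes\gamma_{Kp}$. So the composition $F$ of all $K$ full stages satisfies $F_\#\gamma_n=P$.

Call an input $(x,y_1,\dots,y_K)$ *typical* if:

- $y_j\in\mathcal G_j$ for every $j$;
- for $0\le j\le K$, its $X$ component after $j$ full stages has norm at most $3r_j\sqrt N$.

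The set $\mathcal T$ of typical inputs is closed. Gaussian concentration and a union bound give
$$\gamma_n(\mathcal T^c)\le3Ke^{-N}. \tag{3}$$

We next join the identity to $F$ by turning the stages on gradually. Write $[a]=\min(1,\max(0,a))$ and $T=K+2B$. For integers $0\le t\le T$, set
$$\theta_j(t)=\frac\pi2\Big[\frac{t-j}{B}\Big],\qquad e_j(t)=\Big[\frac{t-j-B}{B}\Big].$$
Let $F_t$ be the composition of the stages $S_j^{e_j(t)}\circ W_j^{\theta_j(t)}$, applied in the order $j=1,\dots,K$. Then $F_0$ is the identity and $F_T=F$. In $F_t$, the stages with $j\le t-2B$ are full and those with $j\ge t$ are the identity. A stage contracts $X$ only after its exchange is complete.

Fix $\bar z=(\bar x,\bar y_1,\dots,\bar y_K)\in\mathcal T$, and let $U_j$ be the matrix associated with $\bar y_j$. Define the linear model $M_t$ of $F_t$ by replacing each $W_j^\theta$ with $R_{U_j}^\theta$.

**Lemma 4.** *The singular values of $M_t$ lie in $[2^{-1/2},1]$, and $\|M_{t+1}-M_t\|\le5\varepsilon$.*

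*Proof.* Regard $U_j$ as an isometry from $\mathbb R^k$ into $\mathbb R^n$ with range in $Y_j$. If $e_j(t)>0$, then $\theta_j(t)=\pi/2$. In that case, scaling $X$ after the rotation is the same as scaling the range of $U_j$ before it, and the latter scaling commutes with all other stages. Hence $M_t=O_t\Delta_t$, where $O_t$ is the product of the rotations and $\Delta_t$ multiplies the range of each $U_j$ by $\lambda_j^{e_j(t)}$. These ranges are mutually orthogonal. This proves the first claim and gives $\|\Delta_{t+1}-\Delta_t\|\le1/B$.

From $t$ to $t+1$, at most $B$ angles change, each by $\pi/(2B)$. Interpolate the angles linearly over a unit interval, so that $(\sum_j\dot\theta_j^2)^{1/2}\le\pi\varepsilon/2$. Let $O$ be the resulting path of orthogonal matrices.

The rotations before stage $j$ fix $Y_j$ pointwise. Therefore
$$O^{-1}\dot O=\sum_j\dot\theta_j\,(Q_jU_j^\top-U_jQ_j^\top),$$
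where the isometry $Q_j$ is the inclusion of $X$ followed by the inverse of those earlier rotations. For every $v$,
$$\Big|\sum_j\dot\theta_jQ_jU_j^\top v\Big|\le\sum_j|\dot\theta_j|\,|U_j^\top v|\le\frac{\pi\varepsilon}2|v|.$$
So $\|O_{t+1}-O_t\|\le\pi\varepsilon$. Finally, $\pi\varepsilon+1/B\le5\varepsilon$. ∎

The number of stages is unbounded, so we must show that their Jacobian errors do not accumulate. The reason is that a complete exchange removes the old contents of $X$.

**Lemma 5.** *For $1\le j\le\ell$, let $J_j$ and $\hat J_j$ be linear maps that act on $X\oplus Y_j$ and fix the other blocks. Suppose $\|\hat J_j\|\le1$ and $\|J_j-\hat J_j\|\le\beta$. Suppose also that the $X\to X$ block of $\hat J_j$ vanishes for $j\le\ell-B$. Then*
$$\|J_\ell\cdots J_1-\hat J_\ell\cdots\hat J_1\|\le\varepsilon.$$

*Proof.* Consider first the factors with $j\le\ell-B$. For a unit input $(\xi_0,v_1,v_2,\dots)$, write
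$$(\xi_j,w_j)=J_j(\xi_{j-1},v_j),\qquad(\hat\xi_j,\hat w_j)=\hat J_j(\hat\xi_{j-1},v_j),\qquad\hat\xi_0=\xi_0.$$
Put $\omega_j=|(\xi_{j-1},v_j)|$ and $\omega_0=0$.

The vector $\hat\xi_j$ depends only on $v_j$, so $|\hat\xi_j|\le|v_j|$ and $|\xi_j-\hat\xi_j|\le\beta\omega_j$. It follows that $\|\omega\|_2\le2+\beta\|\omega\|_2$, and hence $\|\omega\|_2\le4$. Moreover,
$$|(\xi_j,w_j)-(\hat\xi_j,\hat w_j)|\le\beta\omega_j+|\xi_{j-1}-\hat\xi_{j-1}|\le\beta(\omega_j+\omega_{j-1}).$$
Summing squares shows that the two products of these factors differ by at most $8\beta$.

At most $B$ factors remain. The total error is thus at most $(1+8\beta)(1+\beta)^B-1\le2(B+8)\beta=\varepsilon$. ∎

Define the radii $\rho_t=\Gamma\,2^{-t/2}\sqrt N$.

**Lemma 6.** *For $\bar z\in\mathcal T$:*

1. *$|F_{t+1}(\bar z)-F_t(\bar z)|\le\varepsilon\rho_t$ for $0\le t<T$;*
2. *$\|DF_t(z)-M_t\|\le\varepsilon$ for $0\le t\le T$ and $|z-\bar z|\le2\rho_t$.*

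*Proof.* Put $a=2^{-t/2}\sqrt N$ and $i=\max(t-2B,0)$. Both $F_t$ and, when $t<T$, $F_{t+1}$ begin with $i$ full stages. Their other nontrivial stages have $i<j\le\min(t,K)$. There are at most $2B$ of these, and each satisfies
$$a\le r_{j-1}\sqrt N\le2^Ba.$$

Follow $\bar z$ through these stages in either map. Block $j$ still equals $\bar y_j$ when stage $j$ begins. On entering the first of these stages, $|x|\le3\cdot2^Ba$ by typicality. By (1), a stage entered with $|x|\le C_2a$ produces an output within $2|x|+C_02^Ba$ of $(0,\bar y_j)$. By induction over at most $2B$ stages, all the $X$ components and all the displacements of the blocks are at most $2^{3B}(3+C_0)a=C_2a$.

So $F_t(\bar z)$ and $F_{t+1}(\bar z)$ differ only in $X$ and in at most $2B$ blocks, by at most $2C_2a$ in each. Since $(4B+2)C_2a=\varepsilon\rho_t$, part 1 follows.

This argument, together with typicality for $j\le i$, also shows that $\bar z$ enters each stage $j\le\min(t,K)$ of $F_t$ with $|x|\le C_2r_{j-1}\sqrt N$.

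For part 2, we show by induction on $j$ that the composition of the first $j$ stages has Jacobian within $\varepsilon$ of its linear model throughout the ball $|z-\bar z|\le2\rho_t$. Suppose this holds for $j-1$. That composition is then $2$-Lipschitz on the ball. So the $X\oplus Y_j$ component of the input to stage $j$ lies within
$$C_2r_{j-1}\sqrt N+4\rho_t\le\Lambda r_{j-1}\sqrt N$$
of $(0,\bar y_j)$. By (1), the Jacobian of stage $j$ is within $\beta$ of its model, and the same holds for the earlier stages. All stages with index at most $j-B$ have angle $\pi/2$. Lemma 5 therefore completes the induction. ∎

### 4.3 A Globally Well-Conditioned Flow

We now use fewer stages at points that are farther from $\mathcal T$.

*Proof of Theorem 1.* Mollify the distance to $\mathcal T$ at radius $\rho_T/4$ and add $\rho_T/2$. This gives a smooth $1$-Lipschitz function $h$ with
$$\operatorname{dist}(z,\mathcal T)<h(z)<\operatorname{dist}(z,\mathcal T)+\rho_T.$$
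Put $\tau=2\log_2(\rho_0/h)$, so that $|\nabla\tau|\le3/h$. Choose a smooth function $\zeta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $0\le\zeta'\le2$. Define
$$f(z)=F_0(z)+\sum_{t=0}^{T-1}\zeta(\tau(z)-t)\,\big(F_{t+1}(z)-F_t(z)\big).$$

*Conditioning.* Fix $z$, and let $\bar z$ be a nearest point of $\mathcal T$. If $\tau(z)\le0$, then $Df(z)=I$. If $\tau(z)\ge T$, then $|z-\bar z|\le\rho_T$, and $Df(z)=DF_T(z)$ is within $\varepsilon$ of $M_T$.

Otherwise $t\le\tau(z)\le t+1$ for some $0\le t<T$. Then $\rho_t/\sqrt2\le h(z)\le\rho_t$, and so $|z-\bar z|\le\rho_t\le2\rho_{t+1}$. By Lemmas 4 and 6, on the segment from $\bar z$ to $z$,
$$\|DF_t-M_t\|\le\varepsilon,\qquad\|DF_{t+1}-M_t\|\le6\varepsilon.$$
Integrating along the segment and using part 1 of Lemma 6 gives $|F_{t+1}(z)-F_t(z)|\le8\varepsilon\rho_t$.

With $\zeta$ and $\zeta'$ evaluated at $\tau(z)-t$,
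$$Df=(1-\zeta)DF_t+\zeta DF_{t+1}+\zeta'\,(F_{t+1}-F_t)\nabla\tau^\top.$$
Consequently
$$\|Df(z)-M_t\|\le6\varepsilon+2\cdot8\varepsilon\rho_t\cdot\frac{3\sqrt2}{\rho_t}\le74\varepsilon\le\eta.$$

Lemma 4 now gives the claimed singular values at every point. By Hadamard's theorem, a smooth self-map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. In particular, $f$ and $f^{-1}$ are both $2$-Lipschitz.

*Approximation.* On $\mathcal T$ we have $h<\rho_T$, so $f=F$ on a neighborhood of $\mathcal T$. Since $F_\#\gamma_n=P$, (3) bounds the TV error by $\pi_0=3Ke^{-N}$.

Let $Z\sim\gamma_n$. By Markov's inequality and $\pi_0\le1/4$, some $\bar z\in\mathcal T$ has $|\bar z|\le2\sqrt n$ and $|F(\bar z)|\le2\sqrt n$. Therefore
$$|f(z)|\le2|z|+6\sqrt n,\qquad|f^{-1}(w)|\le2|w|+6\sqrt n.$$
Both $\mathbb E|Z|^4$ and $\mathbb E|F(Z)|^4$ are at most $3n^2$. Cauchy–Schwarz gives
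$$W_2(P,f_\#\gamma_n)^2\le\mathbb E\big[|f(Z)-F(Z)|^2\,1_{Z\notin\mathcal T}\big]\le cn\sqrt{\pi_0}.$$

Let $q$ and $q_f$ be the densities of $P$ and $f_\#\gamma_n$. They agree on $F(\mathcal T)$, which has $P$-measure at least $1-\pi_0$. At every point $w$,
$$\log\frac{q(w)}{q_f(w)}\le k\log\frac1\sigma+n\log2+\frac12|f^{-1}(w)|^2\le c(n+|w|^2),$$
because $k\log(1/\sigma)\le kK\le n$. Cauchy–Schwarz again gives $\mathrm{KL}(P\|f_\#\gamma_n)\le cn\sqrt{\pi_0}$.

Finally, $n=O_\eta(KN)$, so $n\sqrt{\pi_0}=O_\eta(K^{3/2}e^{-N/4})$. Take $N=k+C\log(K/\delta)$ with $C=C(\eta)$ large. Then $\pi_0\le1/4$ and all three errors are at most $\delta$. In any larger dimension, extend $f$ by the identity. ∎

## 5 Proof of Theorem 2: Lower Bounds on Conditioning

We start with a bound on variances.

**Lemma 7.** *If the law of $\xi$ is within $\delta$ of $N(0,1)$ in TV, then $\operatorname{Var}\xi\ge1-\sqrt{6\delta}$.*

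*Proof.* Couple $\xi$ with a standard Gaussian $Z$ so that they agree except with probability $\delta$. Take an independent copy $(\xi',Z')$ of the pair. Since $\mathbb E(Z-Z')^4=12$, Cauchy–Schwarz gives
$$\operatorname{Var}\xi=\tfrac12\mathbb E(\xi-\xi')^2\ge1-\tfrac12\sqrt{12\cdot2\delta}=1-\sqrt{6\delta}.\qquad∎$$

*Proof of Theorem 2.* Put $M=\operatorname{Lip}(f^{-1})$ and $a=(1-\sqrt{6\delta})^{1/2}$.

*Part 1.* After a rotation, $\Sigma=\operatorname{diag}(s_1^2,\dots,s_n^2)$ with $s_1\ge\dots\ge s_n$. Apply Lemma 7 and the Gaussian Poincaré inequality to the first coordinate of $f$. This gives
$$\operatorname{Lip}(f)\ge as_1. \tag{4}$$

Let $W\sim N(0,\Sigma)$. Choose a unit vector $v$ such that $h(W)=\langle v,f^{-1}(W)\rangle$ is uncorrelated with $W_1,\dots,W_{n-1}$. This is possible because it imposes only $n-1$ linear conditions on $v$.

Expand $h$ in the orthonormal Hermite basis of $N(0,\Sigma)$, with coefficients $c_\nu$ indexed by multi-indices $\nu$. Then
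$$\operatorname{Var}h(W)=\sum_{\nu\ne0}c_\nu^2,\qquad\sum_\nu c_\nu^2\sum_i\frac{\nu_i}{s_i^2}=\mathbb E|\nabla h(W)|^2\le M^2.$$
Every nonconstant term is either linear in $W_n$ or has degree at least two. So its weight $\sum_i\nu_i/s_i^2$ is at least $\min\{s_n^{-2},2s_1^{-2}\}$.

The law of $h(W)$ is within $\delta$ of $N(0,1)$, so its variance is at least $a^2$. Hence $M\ge a\min\{1/s_n,\sqrt2/s_1\}$. Multiplying by (4) proves part 1.

*Part 2.* The ellipsoid $E=\{|x|^2/\sigma^2+|y|^2\le4n\}$ has $P_{\sigma,k,n}$-measure at least $3/4$ and volume at most $\sigma^k(8\pi e)^{n/2}$. Therefore
$$\tfrac12\le\gamma_n(f^{-1}E)\le(2\pi)^{-n/2}M^n\operatorname{vol}(E)\le(2\sqrt e\,M)^n\sigma^k.$$
As $n\ge2$, this gives $M\ge\sigma^{-k/n}/5$. By (4), $\operatorname{Lip}(f)\ge a\ge1/2$. ∎

## 6 Proof of Theorem 3: The Sharp Exponent in Fixed Dimension

The plan is to contract the thin directions $n$ times, each time by $\sigma^{1/n}$. Before each contraction we cut the current slab into cubes and permute the axes inside each cube. Every direction is then contracted exactly $k$ times. In this section, $C$ depends only on $n$ and $\delta$.

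*Reduction to a cube.* Let $h$ be a smooth bi-Lipschitz diffeomorphism of $\mathbb R$ that equals the Gaussian distribution function minus $1/2$ on a long interval. We can make $h_\#\gamma_1$ lie within $\delta/(3n)$ of the uniform law on $[-1/2,1/2]$ in TV. Apply $h$ to each input coordinate. On the output, apply $x\mapsto\sigma h^{-1}(x/\sigma)$ to the thin coordinates and $h^{-1}$ to the others. The bi-Lipschitz constants of these maps do not depend on $\sigma$.

It therefore suffices to send the uniform law on $Q=[-1/2,1/2]^n$ to within $\delta/3$ of the uniform law on
$$[-\sigma/2,\sigma/2]^k\times[-1/2,1/2]^{n-k}.$$
After rescaling the thin coordinates by a factor of at most $2^n$, we may assume that $\sigma=q^{-n}$ for a positive integer $q$. Put $\alpha=\delta/(24n^3)$ and $c_j=1-2j\alpha$. If $q<1/\alpha$, the linear map suffices, so assume $q\ge1/\alpha$.

*One step.* Let $R\in SO(n)$ shift the coordinates cyclically, with one sign change if needed. Let $S=\operatorname{diag}(q^{-1}I_k,I_{n-k})$.

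For $1\le j\le n$, choose a diffeomorphism $\Theta_j$ that is supported in the interior of $c_{j-1}Q$ and equals $R$ near $(c_j+\alpha)Q$. To obtain it, shrink the smaller cube, rotate it, expand it again, and cut off the vector field generating this motion. The map $\Theta_j$ does not depend on $q$.

Let $\phi_j$ be smooth, even and nonincreasing on $[0,\infty)$. Take it equal to $1$ on $[0,c_j/2]$ and to $0$ beyond $(c_j+\alpha)/2$. For $z=(x,y)\in\mathbb R^k\times\mathbb R^{n-k}$, set
$$\mu(z)=1-(1-q^{-1})\prod_{i=1}^n\phi_j(z_i),\qquad\Xi_j(z)=(\mu(z)x,\,y).$$

We have $z_i\partial_i\mu\ge0$, and $\partial_i\mu$ vanishes unless $|z_i|\ge1/4$. Hence $|\nabla_x\mu|\le4\langle x,\nabla_x\mu\rangle$. The $x$-derivative of $\mu x$ has inverse
$$\frac1\mu\Big(I-\frac{x\,\nabla_x\mu^\top}{\mu+\langle x,\nabla_x\mu\rangle}\Big),$$
whose norm is at most $Cq$. The $y$-derivative of $\mu x$ is bounded by $C$. Inverting the block triangular Jacobian gives
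$$\|D\Xi_j\|\le C,\qquad\|S\,(D\Xi_j)^{-1}\|\le C. \tag{5}$$

The map $\Xi_j$ is a local diffeomorphism that equals the identity outside a compact set, so it is a diffeomorphism. The composition $\Psi_j=\Xi_j\circ\Theta_j$ is supported in the interior of $c_{j-1}Q$ and equals $SR$ on $c_jQ$. At every point, $D\Psi_j$ equals either $D\Theta_j$ or $D\Xi_j\,R$, with $D\Xi_j$ evaluated at the rotated point.

*The recursion.* Dilations of a cube, and the action of $S$ on it, are taken about its center. The only active cube of level $1$ is $Q$.

Let $Q'$ be an active cube of level $j$. It has side $q^{-(j-1)}$, and we call $c_jQ'$ its *core*. Let $f_j$ act on each such $Q'$ by a translated and rescaled copy of $\Psi_j$, and let it be the identity elsewhere. Tile the slab $SQ'$ by cubes of side $q^{-j}$. A tile $Q''$ is active at level $j+1$ if $c_jQ''$ lies in $S(c_jQ')$, the image of the core. Finally, put $f=f_n\circ\dots\circ f_1$.

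All stages after $j$ are supported inside the images of the level-$j$ cores. So a point that misses the cores at stage $j$ is not moved after that stage. It follows that $Df$ always has one of the forms
$$(SR)^j\quad(0\le j\le n),\qquad D\Theta_j\,(SR)^{j-1},\qquad D\Xi_j\,R\,(SR)^{j-1}\quad(1\le j\le n).$$

In $n$ cyclic shifts, each axis occupies a thin position exactly $k$ times. So for $j\le n$ we have $\|(SR)^j\|\le1$ and $\|(SR)^{-j}\|\le q^k$. The inverse of the third form is $(SR)^{-j}S(D\Xi_j)^{-1}$. By (5),
$$\|Df\|\le C,\qquad\|(Df)^{-1}\|\le Cq^k=C\sigma^{-k/n}.$$

*The distribution.* In the thin coordinates, $c_jQ''$ and $S(c_jQ')$ have the same extent. So the active tiles cover at least a fraction $(c_j-2/q)^n$ of $SQ'$, and their cores cover a fraction $c_{j+1}^n$ of them. Each stage therefore loses at most a fraction $4n(n+1)\alpha$ of the remaining mass.

The points that lie in a core at every stage have total mass at least $1-8n^3\alpha=1-\delta/3$. On this set, $f$ has Jacobian determinant $q^{-kn}=\sigma^k$ and takes values in the target slab. So the generated and target densities agree on a set of mass at least $1-\delta/3$. ∎

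## 7 Conclusion

For thin Gaussian data, the best condition number of a flow is $\Theta(\sigma^{-k/n})$ in fixed dimension. It becomes bounded at dimension of order $k\log(1/\sigma)$, up to a logarithmic gap when $k<\log(K/\delta)$, and with unlimited padding it is exactly $\sqrt2$. Two questions seem natural next. One is how many affine couplings are needed to reach bounded conditioning. The other is whether every Gaussian-padded, strongly log-concave distribution admits such a flow, with no upper bound on the Hessian of its potential.

## Appendix A: Proofs of the Corollaries

*Proof of Corollary 1.* Part 1 of Theorem 2 gives the lower bound. The linear map $\Sigma^{1/2}$ attains $\sqrt{\operatorname{cond}\Sigma}$.

To approach $\sqrt2$, diagonalize $\Sigma$. Apply Theorem 1, with $k=1$ and error $\delta/d$, to each coordinate of variance less than one, using disjoint blocks of padding. The product map has all its singular values in $[2^{-1/2}-\eta,1+\eta]$ and has TV error at most $\delta$. Now let $\eta\to0$. ∎

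*Proof of Corollary 2.* Take $f$ from Theorem 1 with $\eta=1/10$. Then $\operatorname{Lip}(f)\le1.1$ and $\operatorname{Lip}(f^{-1})\le1.65$.

For part 1, use $(H\times\mathrm{id})\circ f$. Both TV and KL are invariant under bijections.

For part 2, take $k=d$, write $(x',y')=f(x,y)$, and use
$$(x,z,y)\mapsto(x'+G(z),\,Lz,\,y').$$
This is the map $(x,z,y)\mapsto(x',Lz,y')$ followed by a shear by the $1$-Lipschitz function $G(\cdot/L)$. The shear and its inverse are $2$-Lipschitz, so $\kappa\le4\cdot1.1L\cdot1.65\le8L$. Taking a marginal and adding the independent variable $G(z)$ increase none of the three errors. ∎

*Proof of Corollary 3.* We show that $f$ is a limit, in $C^1$ on compact sets, of compositions of affine couplings. We use one result of Koehler et al. (2020): for even $n\ge8$, every linear map with positive determinant is a finite composition of linear affine couplings with a fixed equal partition. Urschel (2023) gives a much shorter factorization.

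Let $\lambda,\mu$ be linear forms and let $v$ be a vector with $\lambda(v)=0$ and $\mu(v)=1$. Consider the vector fields
$$\lambda(z)^jv\quad(j\ge0),\qquad\lambda(z)^{j-1}\mu(z)\,v\quad(j\ge1).$$
In suitable positively oriented linear coordinates, their time-$t$ maps are $z_n\mapsto z_n+tz_1^j$ and $z_n\mapsto e^{tz_1^{j-1}}z_n$. Both are affine couplings. So in the original coordinates these maps are compositions of affine couplings.

These fields span all polynomial vector fields. Powers of linear forms span the polynomials, so it suffices to obtain $\lambda^jw$ when $\lambda(w)=1$. Choose $v$ and $\mu$ as above with $\mu(w)=0$. For every $s$, the field $(\lambda+s\mu)^j(v-sw)$ is of the first type. Its coefficient of $s$ is $j\lambda^{j-1}\mu\,v-\lambda^jw$. Hence $\lambda^jw$ lies in the span.

The map $f$ preserves orientation, since it agrees with $F$ on an open set. The smooth isotopy
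$$f_t(z)=\frac{f(tz)-f(0)}{t}+tf(0)$$
joins the linear map $Df(0)$ to $f$. Fix a compact set. Approximate the generating vector field in $C^1$, near the trajectories of that set, by a field that is polynomial in space and piecewise constant in time. Split each polynomial into fields of the two types above. The Lie–Trotter formula, applied to the differential equation together with its variational equation, gives compositions of affine couplings that approximate $f$ in $C^1$ on the compact set. Their functions $\log s$ and $t$ can in turn be approximated in $C^1$ on compact sets by tanh networks (Hornik et al., 1990).

Exhausting $\mathbb R^n$ by balls yields networks $g_\nu\to f$ in $C^1$ on compact sets. For large $\nu$, this gives the claimed singular values on the prescribed ball. With $q$ the density of $P$, the probability densities $q(g_\nu(z))\det Dg_\nu(z)$ converge pointwise to $q(f(z))\det Df(z)$. By Scheffé's lemma they converge in $L^1$. Therefore $\mathrm{TV}((g_\nu)_\#\gamma_n,P)\to\mathrm{TV}(f_\#\gamma_n,P)\le\delta$. ∎
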